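# APPROXIMATING THE ZERO OF A VECTOR REGRESSION FUNCTION FROM BELOW: A CRITICAL CONDITION NUMBER

Claude

*Autonomous unpublished manuscript*

> The zero of a regression function on $\mathbb R^d$, $d\ge2$, is to be approximated so that, with probability one, only finitely many of the levels used exceed it in any coordinate. The regression function is the gradient of a convex function with curvature between known bounds $1$ and $\kappa$. For normal errors with covariance $\sigma^2I$ it is shown that a single procedure can do this for all such functions if and only if $\kappa<\kappa^*=(\sqrt d+1)/(\sqrt d-1)$. Below $\kappa^*$ a modified Robbins–Monro process succeeds. Its worst-case error constant on the iterated logarithm scale has order $\sigma d^{-1/4}(\kappa^*-\kappa)^{-3/2}$, which is optimal among successful procedures up to an absolute factor. From $\kappa^*$ on, a procedure whose error obeys a fixed iterated logarithm bound must, for some regression function, overshoot in a set of trials of positive upper density. The restriction on $\kappa$ disappears for regression functions that are differentiable at the zero. The threshold is also found for orders defined by general convex cones.

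*Key words and phrases.* Stochastic approximation, Robbins–Monro procedure, convergence from below, sequential design, condition number.

## 1. Introduction

Suppose that an experiment at level $x\in\mathbb R^d$ yields a random vector with mean $M(x)\in\mathbb R^d$, and that the zero $\theta$ of $M$ is sought. Write $Y_n$ for the response at the $n$th level $X_n$. The Robbins–Monro (R–M) process, whose vector form is due to Blum (1954), is the case $b_n=0$ of

$$X_{n+1}=X_n-An^{-1}(Y_n+b_n).\tag{1}$$

Put $h_n=(n^{-1}\log\log n)^{1/2}$ for $n\ge3$, and $h_1=h_2=1$. For $d=1$, Anbar (1977) showed that a bias $b_n$ of order $h_n$ preserves convergence and keeps $X_n$ below $\theta$ from some random time on. He assumed that $M(x)/(x-\theta)$ lies between two positive constants, whose ratio is arbitrary, and that $M$ has a second order expansion at $\theta$. See also Krasulina (1992).

Related questions have since arisen for designs that must be monotone. Chen (2021) and Jia, Li and Ravi (2023) studied the cost of this requirement for a real level. Salem, Gupta and Kamble (2021) treated vector levels for smooth convex objectives that are sums of functions of one coordinate each. Under a condition weaker than strong convexity they obtained the unconstrained order of regret, up to logarithms, whatever the condition number.

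Anbar's motivation was the search for a dose. When several drugs are given together their effects interact, and one would like each dose to stay below its own target. This paper asks whether that is possible. To my knowledge the question has not been considered before.

It costs nothing to treat a general order. Let $C$ be a closed convex cone with interior points, other than $\mathbb R^d$ or a half-space. Write $x\le\theta$ if $\theta-x\in C$. Any other $x$ is an *overshoot*, and $N_n$ denotes the number of overshoots among $X_1,\dots,X_n$. Let $w\in(0,1)$ be the largest radius of a ball that lies in $C$ and is centered at a unit vector. For the coordinatewise order $w=d^{-1/2}$.

For $\kappa\ge1$ let $\mathscr G_\kappa$ be the class of gradients $M=\nabla f$ such that $f-\frac12|x|^2$ and $\frac\kappa2|x|^2-f$ are convex. Any other pair of positive curvature bounds reduces to this one by rescaling the responses. Put

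$$\kappa^*=\frac{1+w}{1-w},\qquad \Delta=\frac{(1-w)(\kappa^*-\kappa)}{2\kappa}=w-\frac{(1+w)(\kappa-1)}{2\kappa}.\tag{2}$$

Section 2 shows that if $\kappa<\kappa^*$, then (1) with a nonrandom bias converges from below for every $M\in\mathscr G_\kappa$. This much is suggested by the inequality of Kantorovich (1948), by which a positive definite matrix with condition number $\kappa$ turns a vector through an angle of at most $\arcsin\{(\kappa-1)/(\kappa+1)\}$.

The main results are the converses in Section 4, which are proved for normal errors. A general design may learn $M$ as accurately as it wishes at levels known to be safe, so it might be expected to do much better than (1). It does not.

- For $\kappa\ge\kappa^*$, no design with finitely many overshoots throughout $\mathscr G_\kappa$ even permits strongly consistent estimation of $\theta$ on that class (Theorem 2).
- For $\kappa<\kappa^*$, the worst-case error of every such design is at least of order $\Delta^{-3/2}h_n$, which is what (1) attains (Theorem 3).
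- For $\kappa\ge\kappa^*$, an asymptotic error bound $Rh_n$ valid on $\mathscr G_\kappa$ forces, for some $M$, overshoots of upper density at least a constant times $R^{-2}$ (Theorem 4).

Section 5 shows that a bias depending on the data succeeds for every $\kappa$ if $M$ is differentiable at $\theta$. Thus a smoothness assumption at the zero is superfluous below the threshold, and cannot be dropped at or above it. The positive results need only bounded error moments of order $2+\eta$.

## 2. Convergence from below when $\kappa<\kappa^*$

Let $\mathscr F_n$ be generated by $Y_1,\dots,Y_{n-1}$ and any auxiliary randomization. A *design* is a rule, not depending on $M$, for choosing $\mathscr F_n$-measurable levels $X_n$. The errors $Z_n=Y_n-M(X_n)$ are assumed to satisfy

$$E(Z_n\mid\mathscr F_n)=0,\qquad \operatorname{Cov}(Z_n\mid\mathscr F_n)\le\sigma^2I,\qquad E(|Z_n|^{2+\eta}\mid\mathscr F_n)\le\text{const}\tag{3}$$

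for some $\sigma,\eta>0$. For a sequence of vectors write $\Lambda(x_n)=\limsup|x_n|/h_n$.

Let $\mathscr N$ be the set of unit vectors $\nu$ with $\langle\nu,z\rangle\ge0$ for all $z\in C$. These inequalities characterize $C$. Let $p$ be the point of the convex hull of $\mathscr N$ nearest to the origin. Then $p\ne0$, since $C$ has interior points. For a unit vector $z$ one has $\min_{\mathscr N}\langle\nu,z\rangle\le\langle p,z\rangle\le|p|$, with equality at $u=p/|p|$. Hence $|p|=w$. Carathéodory's theorem, applied in the hyperplane $\langle\cdot,u\rangle=w$, gives $\nu_1,\dots,\nu_m\in\mathscr N$, $m\le d$, and convex weights $\lambda_j$ such that

$$\langle\nu,u\rangle\ge w\quad(\nu\in\mathscr N),\qquad \langle\nu_j,u\rangle=w,\qquad \sum\lambda_j\nu_j=wu.\tag{4}$$

For the coordinatewise order $u=d^{-1/2}(1,\dots,1)$, and the $\nu_j$ are the coordinate vectors.

Let $M\in\mathscr G_\kappa$, $z=x-y$ and $z'=M(x)-M(y)$. Then (Nesterov (2004), Theorem 2.1.12)

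$$\langle z'-z,\ z'-\kappa z\rangle\le0.\tag{5}$$

This says that $z'$ lies in the ball having the segment $[z,\kappa z]$ as a diameter. Equivalently, $z$ lies in the ball with diameter $[z'/\kappa,z']$. In particular

$$\langle z',z\rangle\ge|z|^2,\qquad |z'|\le\kappa|z|,\qquad |z'-z|\le(1-\kappa^{-1})|z'|\le(\kappa-1)|z|.\tag{6}$$

By strong convexity $M$ is a bijection of $\mathbb R^d$.

**LEMMA 1.** *Let $M\in\mathscr G_\kappa$ and $A\ge1$, and let the martingale differences $Z_n$ satisfy (3). Suppose that*

$$x_{n+1}=x_n-An^{-1}(M(x_n)+p_n+Z_n),\qquad x'_{n+1}=x'_n-An^{-1}(M(x'_n)+p'_n),$$

*where $p_n,p'_n$ are arbitrary random vectors. Then*

$$\Lambda(x_n-x'_n)\le2\Lambda(p_n-p'_n)+3\kappa\sigma A^{1/2}\quad\text{a.s.}$$

PROOF. Let $W_1=0$ and $W_{n+1}=(1-A/n)W_n-AZ_n/n$. The first step is the bound

$$\Lambda(W_n)\le A\sigma\{2/(2A-1)\}^{1/2}\le\sigma(2A)^{1/2}\quad\text{a.s.}\tag{7}$$

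It is of a standard kind (cf. Heyde (1974)), and the argument is as follows. Fix $n_0>A$ and put $\gamma_n=\prod_{k=n_0}^n(1-A/k)^{-1}\sim cn^A$. Then

$$\gamma_nW_{n+1}=W_{n_0}-A\sum_{k=n_0}^nk^{-1}\gamma_kZ_k.$$

For a unit vector $z$, truncate $\langle z,Z_k\rangle$ at $\pm k^\beta$, where $(2+\eta)^{-1}<\beta<\frac12$. Almost surely this alters finitely many terms. The truncated variables have conditional means $o(k^{-1/2})$, so recentering changes the sum by $o(n^{A-1/2})$.

Up to time $n$ the resulting martingale has increments bounded by $b=O(n^{A-1+\beta})$, and total conditional variance at most $v=\sigma^2\sum\gamma_k^2k^{-2}\sim\sigma^2\gamma_n^2/\{(2A-1)n\}$. By the inequality of Freedman (1975), its maximum exceeds $a$ with probability at most $\exp\{-a^2/(2v+2ab)\}$. For $a=\lambda(2v\log\log n)^{1/2}$ with $\lambda>1$, this is $(\log n)^{-\lambda^2+o(1)}$, which is summable along $n=\lfloor\lambda^i\rfloor$. Apply the Borel–Cantelli lemma, let $\lambda\downarrow1$, and let $z$ run through ever finer finite nets of the sphere. This gives (7).

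Now put $y_n=x_n-W_n-x'_n$. Then

$$y_{n+1}=y_n-An^{-1}\{M(x'_n+y_n)-M(x'_n)+r_n\},$$

where $r_n=p_n-p'_n+M(x_n)-M(x_n-W_n)-W_n$. By (6), $|r_n|\le|p_n-p'_n|+(\kappa-1)|W_n|$ and

$$|y_{n+1}|\le(1-An^{-1}+O(n^{-2}))|y_n|+An^{-1}|r_n|.$$

Since $h_n/h_{n+1}=1+(\frac12+o(1))n^{-1}$, division by $h_{n+1}$ and iteration give $\Lambda(y_n)\le A\Lambda(r_n)/(A-\frac12)\le2\Lambda(r_n)$. Therefore $\Lambda(x_n-x'_n)\le2\Lambda(p_n-p'_n)+(2\kappa-1)\Lambda(W_n)$, and (7) completes the proof. ∎

**THEOREM 1.** *Let $\kappa<\kappa^*$ and assume (3). In (1) take*

$$A=4w/\Delta,\qquad D=13\kappa\sigma w^{1/2}\Delta^{-3/2},\qquad b_n=\{1-(2A)^{-1}\}Dh_nu.$$

*Then for every $M\in\mathscr G_\kappa$ and every $X_1$, almost surely there are finitely many overshoots and*

$$\Lambda(X_n-\theta)\le26\,\kappa\sigma w^{1/2}\Delta^{-3/2}.$$

PROOF. Define $\theta_n$ by $M(\theta_n)=-Dh_nu$. By (5), $(\theta-\theta_n)/(Dh_n)$ lies in the ball with center $(\kappa+1)u/(2\kappa)$ and radius $(\kappa-1)/(2\kappa)$. Hence by (2) and (4),

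$$|\theta-\theta_n|\le Dh_n,\qquad\langle\nu,\theta-\theta_n\rangle\ge\Delta Dh_n\quad(\nu\in\mathscr N).\tag{8}$$

The sequence $x'_n=\theta_n$ satisfies the second recursion of Lemma 1 with

$$p'_n=Dh_nu-nA^{-1}(\theta_{n+1}-\theta_n).$$

By (6), $\theta_{n+1}-\theta_n$ differs from $D(h_n-h_{n+1})u$ by at most $(1-\kappa^{-1})D|h_n-h_{n+1}|$. Also $n(h_n-h_{n+1})\sim h_n/2$, and $\Delta>0$ implies

$$1-\kappa^{-1}<2w.\tag{9}$$

It follows that $\Lambda(b_n-p'_n)\le wD/A=\Delta D/4$. Since $\Delta\le w$, one has $A\ge4$, and Lemma 1 gives

$$\Lambda(X_n-\theta_n)\le\tfrac12\Delta D+6\kappa\sigma(w/\Delta)^{1/2}=\tfrac{25}{26}\Delta D.$$

Both assertions now follow from (8). ∎

REMARK. The same proof applies when $d=1$, with $w=1$ and $\Delta=1/\kappa$. There is then no restriction on $\kappa$.

## 3. Auxiliary lemmas

In this section and the next the errors are *normal*: the $Z_n$ are independent $N(0,\sigma^2I)$ vectors, independent of the randomization. An arbitrary design is fixed, and $P_M$ denotes the law of the data under $M$.

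Let $\|\cdot\|$ be the supremum norm. The class $\mathscr G_\kappa$ is complete in the metric $\min(1,\|M-M'\|)$, and by (6) the zeros satisfy

$$|\theta(M)-\theta(M')|\le\|M-M'\|.\tag{10}$$

The first lemma contains the basic construction. Near any $M$ it produces functions with different zeros which agree on a translated cone. When $\kappa\ge\kappa^*$, every level outside that cone is an overshoot for at least one of them.

**LEMMA 2.** *Let $M\in\mathscr G_\kappa$ have zero $\theta$, and let $\varepsilon>0$. Put*

$$s_j(x)=w^{-1}\langle\nu_j,x-\theta\rangle,\qquad s(x)=\max_js_j(x).$$

*There are functions $M^0$ and $M^{tj}$ $(1\le t\le2,\ 1\le j\le m)$ in $\mathscr G_\kappa$, all within $10\kappa\varepsilon$ of $M$ in supremum norm, with the following properties. The zero of $M^0$ is $\theta$, the zero of $M^{tj}$ is*

$$\theta^{tj}=\theta-t\varepsilon\,\frac{\kappa-1}{2\kappa}\,(u+\nu_j),\tag{11}$$

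*and for all $x$,*

$$|M^{tj}(x)-M^0(x)|\le(\kappa-1)(s(x)+t\varepsilon)^+,\tag{12}$$

$$\langle\nu_j,x-\theta^{tj}\rangle=w(s_j(x)+t\varepsilon)-t\varepsilon\Delta.\tag{13}$$

PROOF. Identity (13) follows from (11), (2) and (4). If $\kappa=1$, take all the functions equal to $M$. Let $\kappa>1$. After replacing $M(x)$ by $\varepsilon^{-1}M(\theta+\varepsilon(x-2u))$, it may be assumed that $\varepsilon=1$ and $\theta=2u$.

For a closed proper convex function $\psi$, let $\pi_\psi x$ be the minimizer of $\psi(y)+\frac12|x-y|^2$. Thus $y=\pi_\psi x$ if and only if $x-y\in\partial\psi(y)$. The following facts are due to Moreau (1965).

- The map $\pi_\psi$ is 1-Lipschitz.
- If $\psi^*$ is the convex conjugate of $\psi$, then $\pi_\psi+\pi_{\psi^*}=I$.
- The maps $I-\pi_\psi$ are exactly the gradients of those $g$ for which $g$ and $\frac12|x|^2-g$ are convex.

Consequently

$$M_\psi(x)=x-\theta+(\kappa-1)(x-\pi_\psi x)$$

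belongs to $\mathscr G_\kappa$ for every $\psi$, and $M=M_\varphi$ for some $\varphi$. Since $\pi_\varphi\theta=\theta$, one may normalize so that $\varphi(\theta)=\min\varphi=0$. Note also that adding an $L$-Lipschitz convex function to $\psi$ moves $\pi_\psi x$ by at most $L$. Indeed the new minimizer is $\pi_\psi(x-z)$ for some subgradient $z$ of the added function.

Let $\tilde\varphi(y)=\min_{|z|\le6}\varphi(y-z)$. This function is nonnegative and vanishes for $|y|\le4$. Its conjugate is $\varphi^*+6|\cdot|$, so $\|\pi_{\tilde\varphi}-\pi_\varphi\|\le6$. Given $t$ and $j$, put

$$a=(2-t)u,\qquad v=\frac{u+\nu_j}{|u+\nu_j|},\qquad H=\{y:\langle v,y-a\rangle\le0\}.$$

Then $\langle v,a\rangle\ge0$, so $0\in H$. Define

$$\psi_0(y)=\tilde\varphi(y)+4(|y|-2)^+,\qquad \psi_1(y)=\tilde\varphi(y)+\max\{4(|y|-2)^+,\ 2\langle v,y-a\rangle\},$$

and let $M^0=M_{\psi_0}$ and $M^{tj}=M_{\psi_1}$. Both are within $(6+4)(\kappa-1)$ of $M$. The function $M^0$ does not depend on $t$ or $j$, and it vanishes at $\theta$ because $\theta$ minimizes $\psi_0$.

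To prove (11), let $q=t\langle v,u\rangle\in(0,2]$ and $y'=\theta-qv$. This is the projection of $\theta$ on $H$, so $|y'|\le|\theta|=2$ and $\psi_1(y')=0$. Since $\psi_1(y)\ge2\langle v,y-y'\rangle^+$ for all $y$, the vector $qv/\kappa$ belongs to $\partial\psi_1(y')$. Hence the point $\theta'=y'+qv/\kappa$ satisfies $\pi_{\psi_1}\theta'=y'$, and

$$M^{tj}(\theta')=-(1-\kappa^{-1})qv+(\kappa-1)qv/\kappa=0.$$

As $\langle v,u\rangle v=(u+\nu_j)/2$, this is (11).

Next, $M^{tj}=M^0$ on $H$. Let $y=\pi_{\psi_0}x$. If $\psi_1(y)=\psi_0(y)$, then $\pi_{\psi_1}x=y$, because $\psi_1\ge\psi_0$. Otherwise

$$4(|y|-2)^+<2\langle v,y-a\rangle\le2|y|.$$

In that case $|y|<4$, so $\tilde\varphi$ vanishes near $y$ and $x-y$ is a nonnegative multiple of $y$. Since $\langle v,y\rangle>\langle v,a\rangle\ge0$, it follows that $x\notin H$.

By (5), increments of $M^{tj}$ and of $M^0$ over the same pair of points lie in a common ball, which makes $M^{tj}-M^0$ Lipschitz with constant $\kappa-1$. Its norm at $x$ is therefore at most $(\kappa-1)\langle v,x-a\rangle^+$. By (4),

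$$\langle u+\nu_j,x-a\rangle\le(1+w)(s(x)+t),$$

and $|u+\nu_j|=(2+2w)^{1/2}\ge1+w$. This proves (12). ∎

**LEMMA 3.** *Let $\tau$ be a bounded stopping time, $E\in\mathscr F_\tau$, and $V$ a constant. If $\sum_{n<\tau}|M(X_n)-M'(X_n)|^2\le\sigma^2V$ on $E$, then $P_{M'}(E)\ge e^{-V}P_M(E)^2$.*

PROOF. Put $\delta_n=\sigma^{-1}(M(X_n)-M'(X_n))$ and

$$S=\sigma^{-1}\sum_{n<\tau}\langle\delta_n,Y_n-M'(X_n)\rangle,\qquad U=\sum_{n<\tau}|\delta_n|^2.$$

On $\mathscr F_\tau$ one has $dP_M/dP_{M'}=e^{S-U/2}$. On $E$ the square of this ratio is at most $e^Ve^{2S-2U}$, and $e^{2S-2U}$ has mean one under $P_{M'}$. Apply the Cauchy–Schwarz inequality. ∎

The next lemma converts a small chance of failure at each scale into infinitely many failures for one fixed regression function. Obtaining an iterated logarithm by accumulating errors over scales goes back to Farrell (1964); see also Duchi and Haque (2024).

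Given $K>0$, put $\varepsilon_k=\exp(-k^2)$ and $n_k=\lfloor K\varepsilon_k^{-2}\log k\rfloor$. Then

$$n_k\varepsilon_{k+1}^2\to0,\qquad \varepsilon_k/h_{n_k}\to(K/2)^{1/2}.\tag{14}$$

**LEMMA 4.** *Fix $J$ and $k_0$. Suppose that for each $M\in\mathscr G_\kappa$ and each stage $k\ge k_0$ there are given:*

(a) *a reference function $M^0$ and successors $M^{(1)},\dots,M^{(J)}$, all in $\mathscr G_\kappa$ and within $10\kappa\varepsilon_k$ of $M$;*

(b) *stopping times $\tau_i$ with values in $(n_{k-1},n_k]$, and events $E_i\in\mathscr F_{\tau_i}$, $1\le i\le J$, which cover the sample space and satisfy*

$$\sum_{n_{k-1}<n<\tau_i}|M^{(i)}(X_n)-M^0(X_n)|^2\le\tfrac12\sigma^2\log k\quad\text{on }E_i.\tag{15}$$

*Then there is a sequence $M_k$, in which $M_{k+1}$ is a stage $k$ successor of $M_k$ with associated event $E(k)$, whose limit $M_\infty\in\mathscr G_\kappa$ satisfies*

$$\|M_\infty-M_k\|\le20\kappa\varepsilon_k,\qquad P_{M_\infty}\{E(k)\ \text{i.o.}\}=1.\tag{16}$$

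PROOF. Start from any $M_{k_0}$ and choose the indices of the successors independently and uniformly. The limit exists and satisfies the first part of (16) for every choice. Let $P$ be the joint law of the indices and of data generated under $M_\infty$. Fix $k_1\ge k_0$, let $G_k$ be the event that none of $E(k_1),\dots,E(k-1)$ occurs, and put $g_k=P(G_k)$. By Fubini's theorem it suffices to show that $g_k\to0$ for every $k_1$.

Condition on the indices $\omega$ chosen before stage $k$. This fixes $M_k$ and its reference function $M^0$, and makes $G_k$ an event of $\mathscr F_{n_{k-1}}$. Suppose that index $i$ is chosen at stage $k$. Whatever the later indices are, on $E_i$ one has

$$\sum_{n<\tau_i}|M_\infty(X_n)-M^0(X_n)|^2\le n_{k-1}(30\kappa\varepsilon_k)^2+\sigma^2\log k+2n_k(20\kappa\varepsilon_{k+1})^2.$$

By (14) the first and last terms tend to zero. For large $k$, two applications of Lemma 3 therefore give

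$$P_{M_\infty}(G_k\cap E_i)\ge(ek)^{-1}P_{M^0}(G_k\cap E_i)^2,\qquad P_{M^0}(G_k)\ge e^{-1}P_{M_\infty}(G_k)^2.$$

Average over the indices from stage $k$ on. Since the $E_i$ cover the sample space, Jensen's inequality gives

$$P(G_k\cap E(k)\mid\omega)\ge\frac{P_{M^0}(G_k)^2}{eJ^2k}\ge\frac{P(G_k\mid\omega)^4}{e^3J^2k}.$$

Averaging over $\omega$ gives $g_k-g_{k+1}\ge g_k^4/(e^3J^2k)$. As $\sum k^{-1}=\infty$, the decreasing sequence $g_k$ tends to zero. ∎

## 4. Bounds valid for every design

An *estimator* is any sequence $T_n$ of $\mathscr F_n$-measurable vectors, for instance $T_n=X_n$. The first result is stated for open subsets of $\mathscr G_\kappa$, to show that accurate prior knowledge of $M$ does not help.

**THEOREM 2.** *Let $\kappa\ge\kappa^*$, let the errors be normal, and let $\mathscr U$ be a nonempty open subset of $\mathscr G_\kappa$. Suppose that a design and an estimator satisfy $T_n\to\theta(M)$ a.s. for every $M\in\mathscr U$. Then for some $M\in\mathscr U$, and indeed for all $M\in\mathscr U$ outside a set of the first category, there are infinitely many overshoots with probability one.*

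PROOF. Fix $k$ and put $p_k(M)=P_M\{X_n\le\theta(M)\text{ for all }n\ge k\}$. Given $M\in\mathscr U$, $N>k$ and $r>0$, let

$$G=\{\operatorname{dist}(\theta(M)-X_n,\,C)\le r\ \text{ for }k\le n\le N\}.$$

If $\|M'-M\|\le r$, then by (10) the event defining $p_k(M')$ is contained in $G$. Since $G$ involves finitely many observations, $P_{M'}(G)\to P_M(G)$ as $M'\to M$. Moreover $P_M(G)\downarrow p_k(M)$ as $N\to\infty$ and $r\to0$. Thus $p_k$ is upper semicontinuous, and so its discontinuities form a set of the first category. By Baire's theorem it suffices to show, for each $k$, that $p_k$ vanishes at its points of continuity in $\mathscr U$.

Let $M$ be such a point. Apply Lemma 2 with $t=1$, taking $\varepsilon$ so small that $M^0$ and the $M^{1j}$ lie in $\mathscr U$ and within $r$ of $M$. Let $\tau\le\infty$ be the first $n\ge k$ with $s(X_n)>-\varepsilon$. By (12), $M^{1j}(X_n)=M^0(X_n)$ for $k\le n<\tau$. On $\mathscr F_{\tau\vee N}$ the likelihood ratio of $P_{M^{1j}}$ to $P_{M^0}$ is therefore that of the first $N-1$ observations. So on this $\sigma$-field the two laws are equivalent, and their total variation distance tends to zero with $\varepsilon$.

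The event $\{\tau=\infty,\ T_n\to\theta(M^0)\}$ belongs to $\mathscr F_{\tau\vee N}$. It is null under $P_{M^{1j}}$, because $\theta^{1j}\ne\theta(M^0)$. Hence it is null under $P_{M^0}$, which means that $P_{M^0}(\tau<\infty)=1$.

Put $E_j=\{\tau<\infty,\ s_j(X_\tau)>-\varepsilon\}$. For some $j$,

$$P_{M^0}(G\cap E_j)\ge m^{-1}P_{M^0}(G).$$

Since $\Delta\le0$, (13) shows that on $E_j$ the level $X_\tau$ is an overshoot for $M^{1j}$. Consequently, as $\varepsilon\to0$,

$$p_k(M^{1j})\le P_{M^{1j}}(G\setminus E_j)\le(1-m^{-1})P_M(G)+o(1).$$

The left side tends to $p_k(M)$ by continuity. Letting $N\to\infty$ and $r\to0$ gives $p_k(M)\le(1-m^{-1})p_k(M)$, so $p_k(M)=0$. ∎

Just below the threshold the obstruction survives in a weaker form. A design can advance safely only in steps of relative size $\Delta/w$, and it must test for a change in $M$ at each step. The next proof hides the place of that change among many candidates, a device used by Chen (2021) for monotone designs on the line.

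**THEOREM 3.** *Let $\kappa<\kappa^*$ and let the errors be normal. Suppose that a design has finitely many overshoots a.s. for every $M\in\mathscr G_\kappa$. Then for some $M\in\mathscr G_\kappa$,*

$$\Lambda(X_n-\theta)\ge(60\kappa)^{-1}\sigma w^{1/2}\Delta^{-3/2}\quad\text{a.s.}$$

PROOF. Lemma 4 is applied with $K=\sigma^2w/(1728\kappa^2\Delta^3)$. Fix $M$, with zero $\theta$, and a large $k$. Write $\varepsilon=\varepsilon_k$ and define $s_j$ and $s$ as in Lemma 2. In both cases below the reference function $M^0$ has zero $\theta$. It also serves as one of the successors, with stopping time $n_k$ and event

$$E_0=\{s(X_{n_k})\le-\varepsilon\}.$$

For this successor (15) is trivial. By (4), $s(x)\ge\langle u,x-\theta\rangle$, so $|X_{n_k}-\theta|\ge\varepsilon$ on $E_0$.

*Case 1: $\Delta\le w/3$.* Let $L=\lfloor w/(3\Delta)\rfloor$, so that $3\Delta/w\le L^{-1}\le6\Delta/w$, and put $t_l=1+l/L$ for $0\le l\le L$. Consider the disjoint layers

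$$S_l=\{x:-t_l\varepsilon<s(x)\le-t_{l-1}\varepsilon\},\qquad1\le l\le L.$$

Let $\tau_l$ be the first $n\in(n_{k-1},n_k]$ with $s(X_n)>-t_{l-1}\varepsilon$, or $n_k$ if there is none. Take $M^0$ from Lemma 2. The remaining successors are the $M^{t_lj}$, with stopping times $\tau_l$. The event $E_{lj}$ is that $s_j(X_{\tau_l})>-t_{l-1}\varepsilon$ and that at most $n_k/L$ of the levels $X_n$, $n_{k-1}<n<\tau_l$, lie in $S_l$.

Outside $E_0$ one has $s(X_{\tau_l})>-t_{l-1}\varepsilon$ for every $l$. Some layer contains at most $n_k/L$ of the first $n_k$ levels. Hence $E_0$ and the $E_{lj}$ cover the sample space.

By (12), only levels in $S_l$ contribute to (15), each by at most $(\kappa-1)^2\varepsilon^2L^{-2}$. By (9), the sum on $E_{lj}$ is at most

$$n_k\varepsilon^2(\kappa-1)^2L^{-3}\le K(2\kappa w)^2(6\Delta/w)^3\log k=\tfrac12\sigma^2\log k.$$

Finally, on $E_{lj}$ identity (13) gives

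$$\langle\nu_j,X_{\tau_l}-\theta^{t_lj}\rangle>\varepsilon(wL^{-1}-2\Delta)\ge\Delta\varepsilon.$$

*Case 2: $\Delta>w/3$.* Take $M^0=M$. The remaining successors are the translates $M(\cdot+2w\varepsilon\nu_j)$, with stopping time $n_k$ and events $E_j=\{s_j(X_{n_k})>-\varepsilon\}$. Together with $E_0$ these events cover the sample space. The translates are within $2\kappa w\varepsilon$ of $M$, and $4\kappa^2w^2K<\frac12\sigma^2$, so (15) holds. On $E_j$, the level $X_{n_k}$ exceeds the new zero $\theta-2w\varepsilon\nu_j$ in the direction $\nu_j$ by more than $w\varepsilon\ge\Delta\varepsilon$.

In either case let $M_\infty$ be given by Lemma 4. By (10) and (16), its zero is within $o(\varepsilon_k)$ of the zero of the successor chosen at stage $k$. So for large $k$, each event $E(k)$ that is not of the type $E_0$ entails an overshoot for $M_\infty$ at a time in $(n_{k-1},n_k]$. By hypothesis only finitely many such events occur. Hence almost surely infinitely many events of the type $E_0$ occur, and by (14)

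$$\Lambda(X_n-\theta(M_\infty))\ge(K/2)^{1/2}.$$

Since $2\cdot1728<60^2$, the theorem follows. ∎

For the coordinatewise order, $\kappa^*\le3+2\sqrt2$ and $w=d^{-1/2}\le2^{-1/2}$. Theorems 1 and 3 therefore show that the best bound on $\Lambda(X_n-\theta)$ attainable from below on $\mathscr G_\kappa$ lies between two absolute multiples of

$$\sigma d^{-1/4}(\kappa^*-\kappa)^{-3/2},$$

for all $d\ge2$ and $1\le\kappa<\kappa^*$.

It remains to see how many overshoots are needed when $\kappa\ge\kappa^*$.

**THEOREM 4.** *Let $\kappa\ge\kappa^*$, let the errors be normal, and let $0<R<\infty$. Suppose that a design and an estimator satisfy $\Lambda(T_n-\theta)\le R$ a.s. for every $M\in\mathscr G_\kappa$. Then for some $M\in\mathscr G_\kappa$,*

$$\limsup N_n/n\ge c\,\sigma^2/R^2\quad\text{a.s.},$$

*where $c>0$ depends only on $\kappa$ and $d$.*

PROOF. Put $\rho=(\kappa-1)/(3\kappa)$ and apply Lemma 4 with $K=8R^2/\rho^2$. At stage $k$ use Lemma 2 with $\varepsilon=\varepsilon_k$ and $t=1$, and let

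$$\xi=e^{-k}\varepsilon,\qquad q=\lceil\sigma^2\varepsilon^{-2}\log k/(1000\kappa^2d)\rceil.$$

Call a trial $n\in(n_{k-1},n_k]$ *exposed* if $s(X_n)>\xi-\varepsilon$. Let $\tau$ be the time of the $(mq)$th exposed trial, or $n_k$ if there are fewer. The reference function is $M^0$. There are $m+2$ successors, all with stopping time $\tau$:

(i) $M^{1j}$ for $1\le j\le m$, with the event that $s_j(X_n)>\xi-\varepsilon$ for at least $q$ trials $n\in(n_{k-1},\tau]$;

(ii) $M^0$ and a second copy of $M^{11}$, each with the event that $\tau=n_k$ and $T_{n_k}$ is at distance at least $\rho\varepsilon$ from its zero.

If there are at least $mq$ exposed trials, one of the events (i) occurs. Otherwise one of the events (ii) occurs, since $|\theta^{11}-\theta|\ge2\rho\varepsilon$ by (11).

An exposed trial contributes at most $(20\kappa\varepsilon)^2$ to (15). By (12), any other trial contributes at most $(\kappa\xi)^2$. The sum is thus at most

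$$dq(20\kappa\varepsilon)^2+n_k(\kappa\xi)^2=(\tfrac25+o(1))\sigma^2\log k,$$

and Lemma 4 applies.

Under $M_\infty$, infinitely many events $E(k)$ of type (ii) would give $\Lambda(T_n-\theta(M_\infty))\ge\rho(K/2)^{1/2}=2R$. So almost surely infinitely many events of type (i) occur. On such an event, (13) and $\Delta\le0$ give $q$ trials with $\langle\nu_j,X_n-\theta^{1j}\rangle>w\xi$. As $\varepsilon_{k+1}=o(\xi)$, for large $k$ these are overshoots for $M_\infty$. Hence

$$N_{n_k}/n_k\ge\sigma^2/(1000\kappa^2dK)$$

infinitely often. ∎

REMARK. The order $R^{-2}$ cannot be improved. Devote every $r$th trial to an ordinary R–M process with $A=1$, and let $T_n$ be its current value. Lemma 1 gives $\Lambda(T_n-\theta)\le3\kappa\sigma r^{1/2}$. Run the other trials at $T_n-4\kappa\sigma r^{1/2}w^{-1}h_nu$. By (4) only finitely many of these overshoot, so $\limsup N_n/n\le1/r$.

## 5. An adaptive procedure for functions differentiable at the zero

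Let $\kappa\ge1$ be arbitrary, and assume only (3) about the errors. When $M$ has a derivative at $\theta$, a suitable direction for the bias can be learned by comparing slightly different levels, in the spirit of Venter (1967).

Let $e_1,\dots,e_d$ be the coordinate vectors and $e_0=0$. Put $\beta=w/6$ and $D=12\kappa^3\sigma d^{1/2}\beta^{-2}$. Run $d+1$ processes, taking one observation for each in round $n$:

$$X^i_{n+1}=X^i_n-n^{-1}\{Y^i_n+Dh_n(v_n+\beta e_i)\},\qquad i=0,\dots,d.\tag{17}$$

Here $Q_n$ is the matrix with columns $(X^0_n-X^i_n)/(\beta Dh_n)$, $1\le i\le d$, and $v_n$ is the shortest minimizer of $|Q_nv-u|$ over $|v|\le\kappa$.

Lemma 1 with $x'_n=\theta$ shows that $X^i_n-\theta=O(h_n)$ a.s. Suppose that $M$ has derivative $B$ at $\theta$. Then

$$M(X^i_n)=B(X^i_n-\theta)+o(h_n).\tag{18}$$

The map $x\mapsto Bx$ is a locally uniform limit of the maps $\lambda^{-1}M(\theta+\lambda x)$ as $\lambda\downarrow0$, and so belongs to $\mathscr G_\kappa$. Thus $B$ is symmetric with eigenvalues in $[1,\kappa]$. Put $Q=(B-\frac12I)^{-1}$, so that $|Q^{-1}|\le\kappa$ in operator norm. For any fixed $v$, the sequence $x'_n=-Dh_nQv$ satisfies

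$$x'_{n+1}=x'_n-n^{-1}\{Bx'_n+Dh_nv+o(h_n)\}.\tag{19}$$

In the recursion for $X^i_n-X^0_n$ the term $v_n$ cancels. By (18), that difference obeys the first recursion of Lemma 1 with regression function $Bx$ and $p_n=\beta Dh_ne_i+o(h_n)$. Its errors satisfy (3), round by round, with $2\sigma$ in place of $\sigma$. Comparison with (19) for $v=\beta e_i$ gives

$$\Lambda(X^i_n-X^0_n+\beta Dh_nQe_i)\le6\kappa\sigma.$$

Hence

$$\limsup|Q_n-Q|\le6\kappa\sigma d^{1/2}/(\beta D)=\beta/(2\kappa^2).$$

The vector $Q^{-1}u$ is admissible in the definition of $v_n$, so $|Q_nv_n-u|\le\kappa|Q_n-Q|$. It follows that $|Qv_n-u|\le2\kappa|Q_n-Q|$, and therefore

$$\limsup|v_n-Q^{-1}u|\le\beta.$$

Apply Lemma 1 once more, comparing $X^i_n-\theta$ with (19) for $v=Q^{-1}u$. This gives

$$\Lambda(X^i_n-\theta+Dh_nu)\le4\beta D+3\kappa\sigma\le5\beta D<wD.$$

For large $n$, then, $\theta-X^i_n$ lies in the ball with center $Dh_nu$ and radius $wDh_n$. By (4) this ball is contained in $C$. The following has been proved.

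**THEOREM 5.** *Let $\kappa\ge1$ and assume (3). For every $M\in\mathscr G_\kappa$ the levels (17) satisfy $X^i_n-\theta=O(h_n)$ a.s. If $M$ is also differentiable at $\theta$, then with probability one only finitely many of them are overshoots.*

## REFERENCES

ANBAR, D. (1977). A modified Robbins–Monro procedure approximating the zero of a regression function from below. *Ann. Statist.* **5** 229–234.

BLUM, J. R. (1954). Multidimensional stochastic approximation methods. *Ann. Math. Statist.* **25** 737–744.

CHEN, N. (2021). Multi-armed bandit requiring monotone arm sequences. arXiv:2106.03790.

DUCHI, J. C. and HAQUE, S. (2024). An information-theoretic lower bound in time-uniform estimation. arXiv:2402.08794.

FARRELL, R. H. (1964). Asymptotic behavior of expected sample size in certain one sided tests. *Ann. Math. Statist.* **35** 36–72.

FREEDMAN, D. A. (1975). On tail probabilities for martingales. *Ann. Probability* **3** 100–118.

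HEYDE, C. C. (1974). On martingale limit theory and strong convergence results for stochastic approximation procedures. *Stochastic Processes Appl.* **2** 359–370.

JIA, S., LI, A. and RAVI, R. (2023). Markdown pricing under an unknown parametric demand model. arXiv:2312.15286.

KANTOROVICH, L. V. (1948). Functional analysis and applied mathematics. *Uspekhi Mat. Nauk* **3**, no. 6, 89–185.

KRASULINA, T. P. (1992). On the convergence from below of a modified Robbins–Monro process. *Autom. Remote Control* **53** 535–539.

MOREAU, J.-J. (1965). Proximité et dualité dans un espace hilbertien. *Bull. Soc. Math. France* **93** 273–299.

NESTEROV, Y. (2004). *Introductory Lectures on Convex Optimization.* Kluwer, Boston.

SALEM, J., GUPTA, S. and KAMBLE, V. (2021). Algorithmic challenges in ensuring fairness at the time of decision. arXiv:2103.09287.

VENTER, J. H. (1967). An extension of the Robbins–Monro procedure. *Ann. Math. Statist.* **38** 181–190.
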